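\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sens}{sens}

\title{Overfitting, glassiness and forced copying: restricted Boltzmann machines with as many examples as visible units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generative models fitted to $M$ noisy copies of a binary pattern with $N$ entries, where $M$ is proportional to $N$ and at most slightly larger than $N$. We prove that a generator which reproduces the pair correlations of the dataset, and whose output moves little in transport distance when one example is replaced, must almost always return a near-copy of an example or of the pattern. We then describe the global optimum of the regularized likelihood for a bias-free binary-Gaussian restricted Boltzmann machine with at least $N$ hidden units. Here $M/N$ is close to one and the weight decay is a small constant, not exponentially small in $1/(1-M/N)$ if $M<N$. For every dataset quality $r<1$, this machine returns a near-copy of the pattern with probability close to $r^2$. Almost all its other samples are nearly orthogonal to the pattern and to every example, and lie in exponentially many isolated clusters. No stable generator, including rounded polynomials of degree $o(N)$, can produce them. Overfitting thus creates a glassy phase without any noise in the training.
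\end{abstract}

\tableofcontents

\section{Introduction and related work}

Boltzmann Machines \cite{AHS,Smo} describe a dataset through the equilibrium law of a spin system, and learn by matching the correlations of the model to those of the examples. Their restricted version (RBM) with Gaussian hidden units is a Hopfield network \cite{BBSC}, which brings the methods of spin-glass theory to bear on it; see \cite{DF} for a review. For independent random weights the free energy is now known at all temperatures \cite{CCM,ABC}, but trained weights are much less understood. Fachechi, Agliari, Aquaro, Coolen and Mulder \cite{FAACM} gave a replica theory for a machine trained on noisy copies of one pattern. They found a retrieval regime at low learning temperature and evidence of glassiness at high learning temperature, and they left open the scalings at which overfitting sets in. Spherical machines have since been treated in \cite{TFCM,TCMF}. For binary spins and a number of examples proportional to the number of units, replica predictions exist for local and mean-field estimators \cite{BRO,Berg}. When uniform examples are fewer than the units by a fixed proportion, exact matching of the correlations forces memorization, because the span of the examples contains no other point of the cube up to sign \cite{Odl}; see also \cite{Tropp}. A separate line of work concerns the cost of sampling. Gaps in the distances between solutions obstruct stable algorithms \cite{GS,GJW,HS}, for instance in the symmetric binary perceptron \cite{APZ,GKPX,EG}, and chaos in transport distance obstructs stable samplers \cite{EMS}. The hardness of learning to sample from Ising models is studied in \cite{RV}.

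\medskip
Here we take up the overfitting question of \cite{FAACM} at the interpolation threshold, where there are about as many examples as visible units. Theorem~\ref{thm:copy} holds for every architecture and training rule: a generator cannot at once match the empirical correlations, be stable under the replacement of one example, and avoid copying. Theorem~\ref{thm:rbm} shows that the optimally trained RBM gives up stability. It splits into a state concentrated on the pattern and a glass of spurious states, with explicit weights and entropy. The data law is a product measure, so this glass is produced entirely by fitting the sample. The paper proceeds as follows. Sec.~\ref{sec:rbm} defines the model and Sec.~\ref{sec:res} states the results. Sec.~\ref{sec:rigid} proves the obstruction, Sec.~\ref{sec:sol} analyzes the trained machine, and Sec.~\ref{sec:end} discusses what remains open. The appendices contain the estimates.

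\section{Restricted Boltzmann Machines}\label{sec:rbm}

The machine has visible units $\sigma\in\{\pm1\}^N$, $N_s\ge N$ standard Gaussian hidden units, weights $W\in\mathbb R^{N\times N_s}$ and no biases. Its visible marginal is
\[
P_W(\sigma)=Z_W^{-1}\exp\big(\tfrac12|W^T\sigma|^2\big).
\]
Fix a pattern $\xi\in\{\pm1\}^N$ and a quality $r\in[0,1)$. The dataset $\cD=(\bar\sigma^A)_{A\le M}$ has entries $\bar\sigma^A_i=\chi_i^A\xi_i$, where the $\chi_i^A$ are independent signs of mean $r$. Write
\[
\Gamma=\frac1M\sum_A\bar\sigma^A(\bar\sigma^A)^T,\qquad \Sigma(P)=P(\sigma\sigma^T),\qquad m(\sigma)=\frac{\sigma\cdot\xi}N,
\]
where $P(f)$ is the mean of $f$ under a law $P$. We denote by $H$ the entropy in nats, by $d_H$ the Hamming distance, and by $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ the operator, Frobenius and trace norms. Up to a constant, the training objective of \cite{FAACM} is
\begin{equation}\label{eq:obj}
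\mathcal H(W)=\log Z_W-\tfrac12\Tr W^T\Gamma W+\tfrac\lambda2\|W\|_F^2 .
\end{equation}
We study its global minimizers at fixed $\lambda>0$. In the notation of \cite{FAACM}, this means $T_2=0$ and $\beta_\epsilon=N/\lambda$.

\begin{lemma}\label{lem:kkt}
Minimizers of \eqref{eq:obj} exist and all define the same law $\hat P$. It maximizes the entropy among the laws with $\Sigma(P)\succeq\Gamma-\lambda I$, and $\|\Sigma(\hat P)-\Gamma\|_*\le2\lambda N$.
\end{lemma}

\begin{proof}
The objective is a convex function of $J=WW^T$, which ranges over the positive semidefinite cone. It is coercive because $\log Z_W\ge\frac12\Tr J\Gamma$. At a minimizer, $G=\Sigma(\hat P)-\Gamma+\lambda I$ satisfies $G\succeq0$ and $\Tr JG=0$. Since $\Tr G=\lambda N$, the norm bound follows. If $\Sigma(P)\succeq\Gamma-\lambda I$, the Gibbs variational principle gives
\[
H(P)\le\log Z_W-\tfrac12\Tr J\Sigma(P)\le\log Z_W-\tfrac12\Tr J(\Gamma-\lambda I)=H(\hat P).
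\]
Uniqueness follows from the strict concavity of $H$.
\end{proof}

\section{The overfitting regime}\label{sec:res}

\subsection{Fidelity, stability and copying}

Let $q_{\max}(\sigma)$ be the largest value of $|\sigma\cdot\tau|/N$ over $\tau\in\{\xi,\bar\sigma^1,\dots,\bar\sigma^M\}$. We call $\sigma$ a \emph{$\theta$-copy} if $q_{\max}(\sigma)\ge1-\theta$, and \emph{$\theta$-spurious} if $q_{\max}(\sigma)\le\theta$.

A \emph{generator} is any map $\cD\mapsto\mu_\cD$ from datasets to laws on $\{\pm1\}^N$. It stands for training and sampling together, and it may depend on $\xi$ and $r$. Let $\cD'$ be obtained from $\cD$ by resampling one uniformly chosen example. The \emph{sensitivity} of the generator is
\[
\sens(\mu)=\frac1N\,\E\,\mathcal W(\mu_\cD,\mu_{\cD'}),
\]
where $\mathcal W$ is the least mean Hamming distance over all couplings.

\begin{theorem}\label{thm:copy}
Fix $r\in[0,1)$, $\theta\in(0,1)$ and $L_0\ge1$. There is $c>0$ such that the following holds for all large $N$ and $N/L_0\le M\le(1+c)N$. If a generator is faithful and stable, in the sense that
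\begin{equation}\label{eq:FS}
\E\Tr\big(\Sigma(\mu_\cD)-L_0\Gamma\big)_+\le cN,\qquad \sens(\mu)\le c,
\end{equation}
then its output is a $\theta$-copy with probability at least $1-\theta$ over the dataset and the sample.
\end{theorem}

The first condition follows from $\E\|\Sigma(\mu_\cD)-\Gamma\|_*\le cN$. The second allows each example to affect a small constant fraction of the output. For instance, let $F\in\mathbb R^N$ be a polynomial of degree $D$ in the data, possibly with random coefficients independent of the data, such that $\E|F|^2\le KN$. Output independent signs whose means are the entries of $F$ clipped to $[-1,1]$. The Efron--Stein decomposition gives $\E|F(\cD)-F(\cD')|^2\le2DKN/M$, hence $\sens\le\sqrt{KD/(2M)}$. The theorem therefore covers degrees up to a small multiple of $N$.

\subsection{The trained machine}

Throughout, ``w.h.p.'' means with probability tending to one over the dataset. Put
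\[
S_*=(1-r^2)\big(\log2-\tfrac12\big).
\]

\begin{theorem}\label{thm:rbm}
Fix $r\in[0,1)$ and $\theta\in(0,1-r^2)$. There are $c>0$ and $\varrho\in(0,\theta]$ with the following property. Let $N_s\ge N$ and $M/N\to\kappa$, where $\kappa$ and $\lambda$ are fixed and satisfy
\begin{equation}\label{eq:window}
|\kappa-1|<c,\qquad 0<\lambda<c,\qquad(1-\kappa)\log(1/\lambda)<c .
\end{equation}
\begin{itemize}
\item[(a)] W.h.p.,
\[
\hat P(|m|\ge1-\theta)\ge r^2-\theta,\qquad
\hat P(\theta\text{-spurious})\ge1-r^2-\theta,\qquad
\Big|\frac{H(\hat P)}N-S_*\Big|\le\theta .
\]
\item[(b)] W.h.p., some set of $\theta$-spurious states of $\hat P$-probability at least $1-r^2-\theta$ is a union of at least $e^{N(\log2-1/2-\theta)}$ clusters. They have Hamming diameter at most $\varrho N$ and mutual distance at least $\varrho N/\theta$.
\item[(c)] For large $N$, every generator with $\sens(\mu)\le c$ satisfies $\E\,d_{\rm TV}(\mu_\cD,\hat P)\ge1-r^2-\theta$. In particular $\sens(\hat P)>c$.
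\end{itemize}
\end{theorem}

Every example has magnetization close to $r$, and so do the samples in the retrieval state of \cite{FAACM} at $T_2=0$ and weak regularization. By (a), for $r>0$ and small $\theta$, almost no sample of the overfitted machine does. It reproduces $m^2\approx r^2$ only on average, by mixing $|m|\approx1$ with $m\approx0$. By (c), replacing one example moves its law by a macroscopic transport distance, although it hardly ever outputs anything close to an example. Tab.~\ref{tab} shows that any two of the three requirements in Theorem~\ref{thm:copy} can be met.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Generator & Faithful & Stable & Produces non-copies\\
\midrule
A uniformly chosen example & yes & yes & no\\
A fresh draw from the data law & no & yes & yes\\
The trained RBM & yes & no & yes\\
\bottomrule
\end{tabular}
\caption{\textbf{Three generators at the interpolation threshold.}}\label{tab}
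\end{table}

An upper bound on $M/N$ is necessary in Theorem~\ref{thm:copy}. Take $r=0$ and $\kappa>(1-\sqrt{1-2/\pi})^{-2}\approx6.34$. The smallest eigenvalue of $\Gamma$ tends to $(1-\kappa^{-1/2})^2$ \cite{BS}, so $G=I+\frac\pi2(\Gamma-I)\succeq0$ w.h.p. On this event, output the signs of $G^{1/2}g$ with $g$ standard Gaussian. The correlations $\frac2\pi\arcsin G_{ij}$ equal $\Gamma_{ij}+O(N^{-3/2}\log^3N)$ w.h.p. The bound $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*=O(1)$ gives $\sens\to0$. Finally, Gaussian concentration for Lipschitz approximations of the sign gives $q_{\max}\to0$ in probability.

\section{Rigidity under the replacement of examples}\label{sec:rigid}

By a change of signs we take $\xi=\one$. Write $\bar\sigma^A=r\one+sx^A$ with $s=\sqrt{1-r^2}$. The matrix $X=(x^1,\dots,x^M)$ has i.i.d.\ bounded entries of mean zero and variance one. Set
\[
C=\frac{XX^T}M,\qquad R_\eta=(C+\eta^2I)^{-1},\qquad y=\Pi\sigma=\sigma-m(\sigma)\one ,
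\]
where $\Pi$ is the projection orthogonal to $\one$. Constants may depend on $r$, and $N$ is always large after all other parameters have been fixed.

\subsection{The configurations of a faithful generator}

For $0<\eta\le\eta_0\le1$ and $L\ge1$ define
\[
\cG(\cD)=\big\{\sigma:\ y^TR_{\eta_0}y\le LN,\quad|R_\eta y|^2\le LN/\eta\big\}.
\]
Let $\mu$ be a law and $D=(\Sigma(\mu)-L_0\Gamma)_+$. We have $\Pi\Gamma\Pi=s^2\Pi C\Pi$ and $\|\Pi C\Pi-C\|_*\le3\|C\|$. Hence, for $B\succeq0$,
\begin{equation}\label{eq:quad}
\mu(y^TBy)\le L_0s^2\Tr BC+\|B\|\big(\Tr D+3L_0\|C\|\big).
\end{equation}
For small $\eta$ and $M/N$ close enough to one, w.h.p.\ $\|C\|\le5$ and $\Tr CR_\eta^2\le\Tr R_\eta\le2N/\eta$; see App.~\ref{app:res}. Taking $B=R_{\eta_0}$ and $B=R_\eta^2$, Markov's inequality then gives
\begin{equation}\label{eq:inG}
\Tr D\le\eta^3N\quad\Longrightarrow\quad\mu(\cG)\ge1-7L_0/L .
\end{equation}

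We use three properties of the data, proved in App.~\ref{app:res}. The first excludes a range of distances between points of $\cG$, even if some examples have changed.

\begin{lemma}\label{lem:gap}
There is $\gamma>0$ such that the following holds for every small $\eta$, with some $c_\eta>0$, when $|M/N-1|\le\gamma\eta$. Let $\cD'$ be obtained by resampling a fixed, possibly empty, set of at most $\gamma\eta N$ examples. With probability at least $1-e^{-c_\eta N}$, no $\sigma\in\cG(\cD)$ and $\sigma'\in\cG(\cD')$ satisfy
\[
64L\eta^2N<d_H(\sigma,\sigma')\le\eta^{3/2}N .
\]
\end{lemma}

\begin{lemma}\label{lem:few}
For each $\theta>0$ there are $\beta,\delta,c_0\in(0,1/2)$ such that the following holds with probability at least $1-e^{-c_0N}$ when $M\le2N$. Every $\sigma$ within Euclidean distance $2\delta\sqrt N$ of the span of $\one$ and at most $\beta N$ columns of $X$ is a $\theta$-copy.
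\end{lemma}

\begin{lemma}\label{lem:fresh}
Given $\delta\in(0,1)$ and $L\ge1$, put $\eta_0=\delta^2/(12L)$. There is $c_1>0$ such that the following holds when $|M/N-1|\le\eta_0$. Condition on at most $N/2$ columns of $X$. If a fixed vector $y$ with $|y|^2\le N$ is at distance at least $\delta\sqrt N$ from their span, then
\[
\PP(y^TR_{\eta_0}y\le LN)\le e^{-c_1N}.
\]
\end{lemma}

\subsection{Stable generators must copy}

We now replace the examples one at a time. Lemma~\ref{lem:gap} prevents a slowly moving output from travelling far, while the other two lemmas force a non-copy to travel. The use of a path on which every step is stable, an event of small but controlled probability, comes from \cite{GJW,HS}.

\begin{proposition}\label{prop:rigid}
Fix $\theta\in(0,1)$ and $L\ge1$, and take $\delta$ and $\eta_0$ from Lemmas~\ref{lem:few} and~\ref{lem:fresh}. For every sufficiently small $\eta$ there is $c>0$ such that $|M/N-1|\le c$ and $\sens(\mu)\le c$ imply
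\[
\E\,\mu_\cD\big(\sigma\in\cG(\cD),\ \sigma\text{ is not a $\theta$-copy}\big)\le\theta .
\]
\end{proposition}

\begin{proof}
Call a pair $(\cD,\sigma)$ successful if it belongs to this event, and suppose that success has probability greater than $\theta$. For each two datasets choose an optimal coupling of their output laws, with the transposed coupling in the reverse order. Define a Markov chain $(\cD_t,\sigma_t)$ which resamples a uniformly chosen example and then updates $\sigma$ through this coupling. The chain is reversible for the law $\PP(\cD)\mu_\cD(\sigma)$, and we start it there.

Put $T=6/\beta$. Let $b$ be an even constant, and let $j$ be even with $n=bj\in[TN,2TN]$. Let $\mathcal E$ be the event that the chain is successful at times $0,b,\dots,n$ and that $\sigma$ moves by at most $\frac12\eta^{3/2}N$ between consecutive such times.

\emph{Lower bound.} By reversibility and Cauchy--Schwarz, both ends of a block of even length are successful with probability at least $\theta^2$. The mean displacement in a block is at most $bcN$. Thus, if $c\le\theta^2\eta^{3/2}/(4b)$, one block meets all the requirements with probability at least $\theta^2/2$. Let $\mathcal K$ be the $b$-step kernel multiplied by the indicator of these requirements. It is self-adjoint, so the spectral theorem and Jensen's inequality give
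\begin{equation}\label{eq:low}
\PP(\mathcal E)=\langle1,\mathcal K^j1\rangle\ge\langle1,\mathcal K1\rangle^j\ge(\theta^2/2)^{2TN/b}.
\end{equation}

\emph{Upper bound.} Take $\eta$ so small that $128L\eta^2\le\eta^{3/2}$. Outside an exponentially unlikely event, Lemma~\ref{lem:gap} holds for all pairs of times at most $\gamma\eta N$ apart. On $\mathcal E$, no block can cross the excluded range of distances. By induction, the outputs at block times at most $\gamma\eta N$ apart are within distance $64L\eta^2N$. The path is covered by at most $5T/(\gamma\eta)$ such windows, so
\begin{equation}\label{eq:drift}
d_H(\sigma_0,\sigma_n)\le(320LT/\gamma)\,\eta N .
\end{equation}

At most $\beta N$ examples are never resampled, except with probability $2^M(1-\beta N/M)^n\le e^{-N}$. Let $V$ be the span of $\one$ and the corresponding columns. Since $\sigma_0$ is not a copy, Lemma~\ref{lem:few} places it at distance more than $2\delta\sqrt N$ from $V$, again outside an exponentially unlikely event.

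The constants $L,T,\gamma,\delta,c_1$ do not depend on $\eta$. For small $\eta$, the ball \eqref{eq:drift} around $\sigma_0$ therefore has at most $e^{c_1N/2}$ points $\sigma$, and each $\Pi\sigma$ is at distance at least $\delta\sqrt N$ from $V$. Given $\cD_0$, $\sigma_0$ and the resampled indices, the new columns of $\cD_n$ are independent with their original law. By Lemma~\ref{lem:fresh}, the ball meets $\cG(\cD_n)$ with probability at most $e^{-c_1N/2}$.

Altogether $\PP(\mathcal E)\le e^{-c_2N}$, where $c_2>0$ does not depend on $b$. Choosing $b$ large and then $c$ small contradicts \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copy}]
First let $M\ge N$. Apply Proposition~\ref{prop:rigid} with $\theta/3$ and $L=21L_0/\theta$. By \eqref{eq:FS}, the hypothesis of \eqref{eq:inG} fails with probability at most $c/\eta^3$. A non-copy therefore has probability at most $2\theta/3+c/\eta^3+o(1)$, which is at most $\theta$ for small $c$.

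If $M<N$, append $N-M$ independent examples which the generator ignores. The new correlation matrix $\Gamma'$ satisfies $\Gamma\preceq L_0\Gamma'$, and the sensitivity does not increase. The first case thus applies with $L_0^2$ and $\theta/2$. We may assume $\theta$ small. Since every atom of the data law has mass at most $(\frac{1+r}2)^N$, the output is then exponentially unlikely to be a near-copy of an appended example.
\end{proof}

\section{Solution of the training problem}\label{sec:sol}

\subsection{A trial law with two phases}

Up to cross terms, $\Gamma$ equals $r^2\one\one^T+s^2C$. This suggests mixing the pattern, with weight $r^2$, and a law whose correlation matrix is close to $C$. App.~\ref{app:second} constructs the latter.

\begin{lemma}\label{lem:second}
There is an absolute constant $c_*>0$ with the following property. Let $M/N\to\kappa\in[\frac12,2]$ and $\Delta=(1-\kappa)_+$. Fix $\epsilon\in(0,\frac1{10})$ with $\Delta\log(1/\epsilon)<c_*$. W.h.p.\ there is a law $P_0$ on $\{\pm1\}^N$ such that
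\[
\|\Sigma(P_0)-C\|_*\le6\sqrt\epsilon\,N,\qquad
\frac{H(P_0)}N\ge\log2-\frac12-\frac\Delta2\log\frac1\epsilon-o(1).
\]
\end{lemma}

\begin{proposition}\label{prop:ent}
For each $\zeta>0$ there is $c>0$ such that, under \eqref{eq:window}, w.h.p.\ $H(\hat P)\ge(S_*-\zeta)N$.
\end{proposition}

\begin{proof}
We modify $P_0$ so that the mixture satisfies the constraint of Lemma~\ref{lem:kkt}. Put $t=\lambda/32$ and apply Lemma~\ref{lem:second} with $6\sqrt\epsilon=t^6$. Let $D_0=(C-\Sigma(P_0))_+$ and $S=\{i:(D_0)_{ii}>t\}$, so that $|S|\le t^5N$. By \eqref{eq:rip} below, w.h.p.\ every principal submatrix of $C$ of size at most $2t^5N$ is within $t^2$ of the identity.

Let $P_1$ be obtained from $P_0$ by replacing the spins in $S$ with independent uniform signs. Then $H(P_1)\ge H(P_0)$. Using $2u_S^TC_{SS^c}u_{S^c}\le t|u_S|^2+t^{-1}|C_{SS^c}u_{S^c}|^2$, we get
\[
C\preceq\Sigma(P_1)+2tI+D_1,\qquad
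D_1=0_S\oplus\big((D_0)_{S^cS^c}+t^{-1}C_{S^cS}C_{SS^c}\big).
\]
The submatrix bound on $S\cup\{i\}$ gives $(D_1)_{ii}\le t+t^3$. Let $\bar x=M^{-1}\sum_Ax^A$. Since $\|\bar x\|_\infty\to0$ in probability, the matrix $D_2=D_1+t^{-1}\bar x\bar x^T\succeq0$ has diagonal entries at most $3t$ w.h.p.

Raise the diagonal of $D_2/(3t)$ to one, and call the result $G$. Let $P_2$ be the law of the signs of an $\mathcal N(0,G)$ vector. As in \cite{Nes}, the entrywise series of the arcsine and the Schur product theorem give $\Sigma(P_2)\succeq\frac2\pi G$. Hence $5t\Sigma(P_2)\succeq D_2$. The mixture
\[
P=(r^2+t)\delta_{\one}+5tP_2+(s^2-6t)P_1
\]
now satisfies, on the event $\|C\|\le5$,
\[
\Sigma(P)\succeq(r^2+t)\one\one^T+t^{-1}\bar x\bar x^T+s^2C-32tI\succeq\Gamma-\lambda I .
\]
The last step uses $\Gamma=r^2\one\one^T+rs(\one\bar x^T+\bar x\one^T)+s^2C$. By Lemma~\ref{lem:kkt} and concavity, $H(\hat P)\ge(s^2-6t)H(P_0)$. Both $t$ and $\Delta\log(1/\epsilon)$ are $O(c)$.
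\end{proof}

\subsection{Coexistence of the pattern and the glass}

To show that this mixture is nearly optimal, we compare $\hat P$ with a weight built on the mean-field couplings $-C^{-1}$ of \cite{KR}. Let $a=1-\log2$ and
\[
\rho(\sigma)=\exp\Big(-\tfrac12y^T(C+\epsilon I)^{-1}y+aN\big(1-m(\sigma)^2\big)\Big).
\]
Let $\mathcal B$ be the set of configurations that have $|m|<1-\theta$ and are not $\theta$-spurious. The next bound is proved in App.~\ref{app:first}.

\begin{lemma}\label{lem:first}
For each $\theta\in(0,1)$ there is $g>0$ with the following property. For each $\zeta>0$ there are $\epsilon,c>0$ such that, if $|\kappa-1|<c$, then w.h.p.
\[
\sum_\sigma\rho(\sigma)\le e^{\zeta N},\qquad\sum_{\sigma\in\mathcal B}\rho(\sigma)\le e^{-gN}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rbm}]
It suffices to prove the bounds for small $\theta$ with errors that vanish as $\theta\to0$, and then to decrease $\theta$.

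(a) By Lemma~\ref{lem:kkt} and \eqref{eq:quad}, w.h.p.
\[
|\hat P(m^2)-r^2|\le3\lambda,\qquad\hat P\big(y^T(C+\epsilon I)^{-1}y\big)\le(s^2+3\lambda/\epsilon)N .
\]
So $\hat P(\log\rho)\ge-(S_*+\zeta)N$ for small $c$. The Gibbs variational principle, applied separately on $\mathcal B$ and its complement, gives
\[
H(\hat P)+\hat P(\log\rho)\le\log2+\zeta N-gN\hat P(\mathcal B).
\]
Together with Proposition~\ref{prop:ent}, this yields $|H(\hat P)/N-S_*|\le3\zeta$ and $\hat P(\mathcal B)\le4\zeta/g$. The weight $p=\hat P(|m|\ge1-\theta)$ satisfies
\[
(1-\theta)^2p\le\hat P(m^2)\le p+\theta^2+\hat P(\mathcal B).
\]
For small $\zeta$ we get $p=r^2+O(\theta)$, and the spurious states have weight $s^2+O(\theta)$.

(b) Take $L=7/\theta$, and choose $\eta_0$ and $\eta$ as in Proposition~\ref{prop:rigid}. Take $\eta$ so small that $\varrho=64L\eta^2\le\theta\eta^{3/2}$. Let $\mathcal T$ be the set of $\theta$-spurious points of $\cG$. By Lemma~\ref{lem:kkt}, \eqref{eq:inG} and (a), $\hat P(\mathcal T)=s^2+O(\theta)$ for small $c$.

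Apply Lemma~\ref{lem:gap} with no resampling. The relation $d_H\le\varrho N$ is then transitive on $\mathcal T$, and its classes are more than $\eta^{3/2}N\ge\varrho N/\theta$ apart. Each class, and also the set $\{|m|\ge1-\theta\}$, has at most $e^{o_\theta(1)N}$ points. Hence
\[
H(\hat P)\le\hat P(\mathcal T)\log|\mathcal T|+o_\theta(1)N .
\]
By (a), the number of classes is at least $\exp N(\log2-\frac12-o_\theta(1))$.

(c) The set $\mathcal T$ lies in $\cG$ and contains no $\theta$-copy. By Proposition~\ref{prop:rigid}, $\E\mu_\cD(\mathcal T)\le\theta$ whenever $\sens(\mu)\le c$, whereas $\E\hat P(\mathcal T)\ge s^2-O(\theta)$.
\end{proof}

\section{Conclusions and further developments}\label{sec:end}

At the interpolation threshold, the small eigenvalues of the empirical correlation matrix act as an extensive number of nearly hard constraints. The examples satisfy them, and so do exponentially many unrelated configurations. Maximum likelihood selects the latter because of their entropy, while stable generators can reach only the copies. This gives a source of glassiness in the model of \cite{FAACM} which needs no learning noise and is present for every quality $r<1$.

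Three limits should be kept in view. The constants are not optimized, and we do not locate the boundary of the glassy phase. The obstruction applies to stable generators, so it is not a lower bound on the running time of every algorithm; in particular, we prove no exponential mixing time for the Gibbs sampler of $\hat P$. Finally, Theorem~\ref{thm:rbm} uses the absence of biases and the condition $N_s\ge N$. Narrow hidden layers and positive learning temperatures remain open in this scaling.

\appendix

\section{Details of the resolvent estimates}\label{app:res}

We use the following standard facts. Let $V$ have $n$ columns and i.i.d.\ entries distributed as those of $X$. For deterministic $0\preceq B\preceq I$ and $u\in(0,1)$, the Hanson--Wright inequality and a net argument \cite{Ver} give
\begin{equation}\label{eq:rip}
\PP\big(\|V^TBV-(\Tr B)I\|>u\Tr B\big)\le2\cdot9^ne^{-u^2\Tr B/K}.
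\end{equation}
For a fixed unit vector $e$ we also have $\PP(|V^Te|^2>t)\le e^{Kn-t/K}$. Here $K$ depends only on $r$.

The spectrum of $C$ converges to the Marchenko--Pastur law, and $\|C\|\to(1+\kappa^{-1/2})^2$ \cite{BS}. At $\kappa=1$, this law integrates $\log x$ to $-1$ and $\eta^2/(x+\eta^2)$ to $\eta+O(\eta^2)$. By interlacing, adding or deleting a row or column changes $\eta^2\Tr R_\eta$ by at most $2$. The bounded differences inequality therefore gives, for $\eta\le\gamma$ and $|M/N-1|\le\gamma\eta$,
\begin{equation}\label{eq:trace}
\eta^2\Tr R_\eta=(1+O(\gamma))\,\eta N
\end{equation}
outside an exponentially unlikely event.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $Y$ consist of the common columns of the two datasets. Let $V$ consist of both versions of the other columns, of which there are at most $2\gamma\eta N$. Put $Q_\eta=(YY^T/M+\eta^2I)^{-1}$ and $Q=Q_\eta$. We choose $\gamma$ small first, and then $\eta$.

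For a set $S$ of at most $\eta^{3/2}N$ rows, the Schur complement formula reads
\[
(Q_{SS})^{-1}=\eta^2I+\frac1MY_SBY_S^T,\qquad B=\eta^2\big(Y_{S^c}^TY_{S^c}/M+\eta^2I\big)^{-1}.
\]
The matrix $B$ is independent of $Y_S$. On the event \eqref{eq:trace}, interlacing gives $\Tr B=(1+O(\gamma))\eta N$ for all such $S$. There are $\exp O(\eta^{3/2}\log(1/\eta)N)$ sets $S$, so \eqref{eq:rip} survives the union bound. The same holds at $2\eta$. Outside an exponentially unlikely event, all vectors $d$ with at most $\eta^{3/2}N$ nonzero entries thus satisfy
\[
d^TQ_\eta d\ge0.9\,|d|^2/\eta,\qquad d^TQ_{2\eta}d\le0.55\,|d|^2/\eta .
\]
Since $Q_\eta-Q_{2\eta}\preceq3\eta^2Q^2$, it follows that
\begin{equation}\label{eq:Qd}
|Qd|^2\ge\frac{|d|^2}{9\eta^3},\qquad\Tr Q^2\ge\frac N{9\eta^3}.
\end{equation}

Condition on such a $Y$. Applying \eqref{eq:rip} to $\eta^4Q^2$ gives $V^TQ^2V\succeq N/(10\eta^3)$. For all $d\in\{0,\pm2\}^N$ of the above sparsity, a union bound also gives
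\[
|V^TQ^2d|^2\le\frac{\eta N}{40}|Q^2d|^2\le\frac N{40\eta^3}|Qd|^2 .
\]
Both statements fail with exponentially small probability. Together they show that the projection of $Qd$ on the range of $QV$ has norm at most $|Qd|/2$.

Now let $d=\sigma-\sigma'$ and $k=d_H(\sigma,\sigma')\le\eta^{3/2}N$. Put $w=R_\eta\Pi\sigma-R'_\eta\Pi\sigma'$, where $R'_\eta$ belongs to $\cD'$. Both correlation matrices differ from $YY^T/M$ by matrices with range in that of $V$. Hence $w-Q\Pi d$ lies in the range of $QV$. Since $|d|=2\sqrt k$ and $|d-\Pi d|\le2k/\sqrt N$, \eqref{eq:Qd} gives
\[
|w|\ge\frac12|Qd|-\frac{2k}{\eta^2\sqrt N}\ge\Big(\frac13-2\eta^{1/4}\Big)\sqrt{\frac k{\eta^3}}\ge\frac14\sqrt{\frac k{\eta^3}} .
\]
If $\sigma\in\cG(\cD)$ and $\sigma'\in\cG(\cD')$, then $|w|\le2\sqrt{LN/\eta}$, so $k\le64L\eta^2N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
We choose $\delta$ small first, and then $\beta$. Consider vectors $t\one+Xv$ where $v$ has at most $\beta N$ nonzero entries. Their coordinates are independent copies of the subgaussian variable $f=t+x\cdot v$, where $x$ is a row of $X$. Use Bernstein's inequality, a net on each support and a union bound. Outside an exponentially unlikely event, this gives
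\begin{equation}\label{eq:iso}
\tfrac12(t^2+|v|^2)\le|t\one+Xv|^2/N\le2(t^2+|v|^2)
\end{equation}
for all these vectors. A vector within $2\delta\sqrt N$ of $\sigma$ thus has $t^2+|v|^2\le8$.

By \eqref{eq:iso}, the distance from $t\one+Xv$ to $\{\pm1\}^N$, divided by $\sqrt N$, is $2$-Lipschitz on each support. Its square is an average of independent copies of $(|f|-1)^2$. The same net argument therefore shows that a distance of at most $2\delta\sqrt N$ implies $\||f|-1\|_2\le4\delta$.

We finish with an argument of Friedgut--Kalai--Naor type \cite{FKN}. The products $x_Ax_B$ with $A<B$ are orthonormal, and $\E f^2x_Ax_B=2v_Av_B$. Thus
\[
2\big(|v|^2-\|v\|_\infty^2\big)^2\le4\sum_{A<B}v_A^2v_B^2\le\E(f^2-1)^2\le\||f|-1\|_2\,\|(|f|+1)^3\|_2\le K\delta .
\]
By \eqref{eq:iso}, $\sigma$ is within $O(\delta^{1/4}\sqrt N)$ of $t\one+v_Ax^A$ for some $A$. A nearest point of $\{\pm1\}^N$ to this vector is one of $\pm\one,\pm\bar\sigma^A$. Hence $\sigma$ is a $\theta$-copy for small $\delta$.
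\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
Write $R=R_{\eta_0}$, and let $R_A$ be the resolvent without column $A$. Let $M_0$ columns be fixed and $M_1$ random. All expectations are conditional on the fixed ones, and all errors are uniform in them. Put
\[
g=\frac{\E\Tr R}M,\qquad u=\frac{M_1/M}{1+g}.
\]
For $z$ orthogonal to the fixed columns and any $w$, the Sherman--Morrison formula gives
\[
z\cdot w=\eta_0^2\,z^TRw+\frac1M\sum_{A\text{ random}}\frac{(z\cdot x^A)(x^A\cdot R_Aw)}{1+x^A\cdot R_Ax^A/M}.
\]
We have $x^A\cdot R_Ax^A/M-g\to0$ in $L^2$, by the variance bound for quadratic forms and bounded differences for the trace. Also $\E z^T(R_A-R)w=O(|z||w|/N)$. Taking expectations,
\begin{equation}\label{eq:det}
(\eta_0^2+u)\,\E z^TRw=z\cdot w+o(|z||w|).
\end{equation}

Sum this with $w=z$ over an orthonormal family of $N-M_0$ such vectors. We get $g(\eta_0^2+u)\ge(N-M_0)/M-o(1)$. Since $gu=M_1/M-u$, this implies $u\le g\eta_0^2+\eta_0+o(1)$. As $u\le1/g$ too, we conclude that $\eta_0^2+u\le4\eta_0$.

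Let $z$ be the component of $y$ orthogonal to the fixed columns. By $R\succeq0$ and \eqref{eq:det},
\[
\E y^TRy\ge2\E z^TRy-\E z^TRz\ge\frac{\delta^2N}{4\eta_0}-o(N)=3LN-o(N).
\]
Finally, $0\le y^TR_Ay-y^TRy\le(x^A\cdot R_Ay)^2/M$. Given the other columns, the right side has subexponential norm $O(\eta_0^{-4})$. The same is then true of the increments of the martingale that reveals the columns one by one. Bernstein's inequality for martingales proves the claim.
\end{proof}

\section{Details of the second-moment computation}\label{app:second}

We prove Lemma~\ref{lem:second} by looking for configurations $\sigma\approx Xv$ with $|v|=1$. This is a symmetric perceptron problem in which the sites are the constraints, and we treat it by second moments as in \cite{APZ}. Constants may depend on $\epsilon$.

\paragraph{The trial law.}
Let $\phi_t$ be the centered Gaussian density of variance $t$. Define
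\[
k(\pm1,t)=\frac{\phi_\epsilon(\pm1-\sqrt{1-\epsilon}\,t)}{2\phi_1(1)},\qquad U(t)=k(1,t)+k(-1,t).
\]
Let $\nu$ be the uniform law on the unit sphere of $\mathbb R^M$, conditioned on $\|v\|_\infty\le\iota:=N^{-2/5}$. The conditioning event has probability $1-o(1)$. For a row $x$ of $X$, put $u(v)=\E U(x\cdot v)$ and $u_2(v,v')=\E U(x\cdot v)U(x\cdot v')$. Consider the random measure
\[
\mathcal M(dv,\sigma)=\nu(dv)\,u(v)^{-N}\prod_ik\big(\sigma_i,(Xv)_i\big).
\]
Its mass $Z$ has mean one. Write $\langle\cdot\rangle$ for averages under $\mathcal M/Z$, and let $P_0$ be the law of $\sigma$. For two replicas set $q=v\cdot v'$. Independence of the rows gives
\begin{equation}\label{eq:two}
\E\big[Z^2\langle Mq^2\rangle\big]=\iint Mq^2\Big(\frac{u_2(v,v')}{u(v)u(v')}\Big)^N\nu(dv)\nu(dv').
\end{equation}
The density of $q$ under $\nu\otimes\nu$ is at most $(1+o(1))\sqrt{M/2\pi}\,(1-q^2)^{(M-3)/2}$. We show that \eqref{eq:two} is at most $1+o(1)$.

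\paragraph{Small overlaps.}
For a standard Gaussian $g$,
\[
\E U(g+t)=e^{-(1-\epsilon)t^2/2}\cosh(\sqrt{1-\epsilon}\,t)=1+O(t^4).
\]
Write $U(t)-1=\int e^{iwt}\pi(dw)$, where $\pi$ is a finite signed measure with all moments. The last display says that $\int w^je^{-w^2/2}\pi(dw)=0$ for $0\le j\le3$.

Let $\varphi(w_1,w_2)$ be the characteristic function of $(x\cdot v,x\cdot v')$, and put $\omega=|q|^{1/2}+\iota^{1/3}$. For complex $w$ with $|w|$ at most a small multiple of $1/\omega$,
\[
\log\varphi(w)+\tfrac12(w_1^2+w_2^2)=-qw_1w_2+O(\iota|w|^3)=O(1).
\]
Let $p$ be the Taylor polynomial of degree $7$ of $\varphi(w)e^{(w_1^2+w_2^2)/2}$. By Cauchy's estimates its coefficients of degree $j$ are $O(\omega^j)$, and
\[
|\varphi(w)-e^{-|w|^2/2}p(w)|\le K(\omega|w|)^8
\]
for real $w$ in the ball of half that radius. For the other real $w$ the same bound follows from $|\varphi|\le1$.

Each monomial of $p$ has degree at most $3$ in one variable. Hence $e^{-|w|^2/2}p(w)$ integrates to zero against $\pi\otimes\pi$, and $\E(U(x\cdot v)-1)(U(x\cdot v')-1)=O(\omega^8)$. The argument in one variable gives $u(v)=1+O(\iota^{4/3})$. Therefore
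\[
\frac{u_2(v,v')}{u(v)u(v')}=1+O(q^4+N^{-16/15}).
\]
For small fixed $q_0$, dominated convergence in the variable $\sqrt M q$ shows that $|q|\le q_0$ contributes at most $1+o(1)$ to \eqref{eq:two}.

\paragraph{Macroscopic overlaps.}
Put $\tilde q=(1-\epsilon)q$. By the central limit theorem, uniformly in $v,v'$ and for $\tau,\tau'=\pm1$,
\begin{equation}\label{eq:clt}
\E\,k(\tau,x\cdot v)k(\tau',x\cdot v')=\frac{1+o(1)}{4\sqrt{1-\tilde q^2}}\exp\frac{\tau\tau'\tilde q-\tilde q^2}{1-\tilde q^2}.
\end{equation}
So $u_2=(1+o(1))(1-\tilde q^2)^{-1/2}e^{f(\tilde q)}$, where
\[
f(q)=\log\cosh\frac q{1-q^2}-\frac{q^2}{1-q^2}.
\]
For $0<q^2\le\frac12$, the bound $\log\cosh t<t^2/2$ gives $f(q)<0$. For $q^2\ge\frac12$ we have $e^{f(q)}\le\frac12e^{1/2}(1+e^{-2})<1$. As $f(q)\sim-q^2/2$ at zero, there is an absolute $c_*>0$ with $f(q)\le-c_*q^2$.

By convexity, $-\log(1-\tilde q^2)\le2\tilde q^2\log(1/\epsilon)$. Using also $1-q^2\le1-\tilde q^2$, the integrand of \eqref{eq:two} times the density of $q$ is at most
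\[
\exp N\Big(-\big(c_*-\Delta\log\tfrac1\epsilon\big)\tilde q^2+o(1)\Big).
\]
The region $|q|>q_0$ is thus negligible.

\paragraph{Correlations and entropy.}
We have the identity
\[
M\langle q^2\rangle-1=M^{-1}\|M\langle vv^T\rangle-I\|_F^2\ge0 .
\]
Since $\E Z=1$, the bound on \eqref{eq:two} implies $Z\to1$ and $\|M\langle vv^T\rangle-I\|_F^2=o(N)$ in probability. By Cauchy--Schwarz, $\|X\langle vv^T\rangle X^T-C\|_*=o(N)$ in probability.

Under the probability measure $\PP(dX)\mathcal M(dv,\sigma)$, the variables $(\sigma_i-(Xv)_i)^2$ are i.i.d.\ given $v$. Their variance is bounded, and their mean tends to $2-2\sqrt{1-\epsilon}\le2\epsilon$. The law of large numbers in $L^1$ and $Z\to1$ give $\langle|\sigma-Xv|^2\rangle\le3\epsilon N$ w.h.p. Consequently
\[
\|\Sigma(P_0)-C\|_*\le\big\langle|\sigma-Xv|(|\sigma|+|Xv|)\big\rangle+o(N)\le6\sqrt\epsilon\,N .
\]
Finally, use \eqref{eq:clt} with $\tau=\tau'$, where the exponent is $\tilde q/(1+\tilde q)\le\frac12$. As $1-\tilde q^2\ge\epsilon$,
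\[
\E\Big[Z^2\sum_\sigma P_0(\sigma)^2\Big]\le\exp N\Big(\frac12-\log2+\frac\Delta2\log\frac1\epsilon+o(1)\Big).
\]
Markov's inequality and $H(P_0)\ge-\log\sum_\sigma P_0(\sigma)^2$ complete the proof.\qed

\section{Details of the first-moment computation}\label{app:first}

We prove Lemma~\ref{lem:first}. The entropy of a sign with variance $u$ is
\[
h(u)=\log2-\sum_{j\ge1}\frac{(1-u)^j}{2j(2j-1)},
\]
and we set $h(u)=\log2$ for $u>1$. This function is concave and nondecreasing. By subadditivity of entropy, a Euclidean ball of radius $D\sqrt N$ therefore contains at most $e^{Nh(D^2)}$ configurations. We also use $h(u)\le u^{1/\log4}\log2\le\sqrt u\log2$ on $[0,1]$ \cite{Top}.

\paragraph{A scalar inequality.}
For $D,b\ge0$ and $0\le\varsigma\le\min(1,D+b)$, let
\[
F=h(D^2)-D-\tfrac12b^2+a\varsigma^2 .
\]
We claim that $F\le0$, with equality only if $\varsigma=0$ or $D=1$. There are three cases.
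\begin{itemize}
\item If $D<1-2a$, then $a(D+b)^2-b^2/2\le aD^2/(1-2a)$. Hence $F\le-aD+aD^2/(1-2a)$, which is negative for $D>0$. At $D=0$ we have $F\le(a-\frac12)\varsigma^2$.
\item If $1-2a\le D<1$, the maximum over $b$ and $\varsigma$ is at $b=1-D$, $\varsigma=1$. There $F=h(D^2)-\log2+\frac12(1-D^2)<0$ by the series for $h$.
\item If $D\ge1$, then $F\le1-D$.
\end{itemize}
Now impose $\varsigma^2\ge\theta$ and replace $h$ by $\min(h,\log2-\theta^2/2)$. Since $F\to-\infty$ as $D+b\to\infty$, compactness bounds the modified function by $-2g$, for some $g\in(0,\frac14)$ depending only on $\theta$. We may assume $\zeta\le g$.

\paragraph{The annealed bound.}
Let $v\sim\mathcal N(0,I_M/M)$. Then
\begin{equation}\label{eq:gauss}
e^{-\frac12y^T(C+\epsilon I)^{-1}y}=\det(C+\epsilon I)^{1/2}\;\E_v\prod_i\sqrt{2\pi}\,\phi_\epsilon\big(y_i-(Xv)_i\big).
\end{equation}
Choose $\epsilon\le\zeta/2$ and then $c$ so small that w.h.p.\ $\log\det(C+\epsilon I)\le(-1+\zeta/2)N$. It remains to bound the other factor of $\sum\rho$ in mean. We do so on the likely event that $|x^A\cdot x^B/N-\delta_{AB}|\le N^{-1/3}$ for all $A,B$.

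The product in \eqref{eq:gauss} is at most $\epsilon^{-N/2}$. For large $B=B(\epsilon)$, the region $|v|^2>B$ therefore contributes at most $e^{-N}$ to $\sum\rho$. Fix $|v|^2\le B$ and a value of $m$. We separate the large coordinates of $v$, as is done for spherical integrals in \cite{CDG}. Put
\[
I=\{1\}\cup\{A:|v_A|>1/\log N\},\qquad b=|v_I|,\qquad t=\epsilon+|v_{I^c}|^2 .
\]
Then $|I|=O(\log^2N)$. Condition on the columns in $I$, keeping only the part of the above event that concerns them. It gives $|X_Iv_I|^2=N(b^2+o(1))$.

Let $z$ be the vector $m\one+X_Iv_I$ with its entries clipped to $[-1,1]$, and put $D=|\sigma-z|/\sqrt N$. Clipping increases neither the distance to $\sigma$ nor the distance to $m\one$, in any coordinate. Thus $\varsigma:=\sqrt{1-m^2}\le D+b+o(1)$. By the central limit theorem for the remaining columns, uniformly,
\[
\E\,\phi_\epsilon\big(y_i-(Xv)_i\big)\le\phi_t(\sigma_i-z_i)+o(1)=(1+o(1))\,\phi_t(\sigma_i-z_i).
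\]
The last step holds because $|\sigma_i-z_i|\le2$ and $t\in[\epsilon,B+1]$. Using $D^2/(2t)\ge D-t/2$, the conditional mean of the product in \eqref{eq:gauss} is at most
\[
\exp N\Big(-D-\frac{b^2}2+\frac12+\frac\Lambda2+o(1)\Big),\qquad\Lambda=b^2+t-1-\log t .
\]

Multiply by $e^{aN\varsigma^2}$ and sum over $\sigma$, grouping by $m$ and by thin shells in $D$. By the scalar inequality, the sum is at most $\exp N(\frac12+\frac\Lambda2+o(1))$.

The set $\mathcal B$ is covered by the $M+1$ sets $\{|m|<1-\theta,\ |\sigma\cdot\tau|>\theta N\}$ with $\tau\in\{\one,\bar\sigma^1,\dots,\bar\sigma^M\}$. By exchangeability it suffices to treat $\tau=\one$ and $\tau=\bar\sigma^1$, both of which are fixed by the conditioning. Each such set has at most $2e^{N(\log2-\theta^2/2)}$ points, and $\varsigma^2\ge\theta$ on it. The sum over $\mathcal B$ therefore gains a factor $e^{-2gN}$.

It remains to integrate over $v$. Let $\Lambda_I=|v|^2-1-\log|v_{I^c}|^2$. We have $\Lambda\le\Lambda_I+\epsilon$, and $\Lambda\le K_\epsilon$ on $|v|^2\le B$. Hence $\Lambda\le(1-2c)\Lambda_I+\epsilon+2cK_\epsilon$. For each fixed $I$ of size $O(\log^2N)$, the chi-square densities and Stirling's formula give
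\[
\E_v\,e^{(1-2c)N\Lambda_I/2}=e^{o(N)},
\]
because $1-2c<\kappa$. There are $e^{o(N)}$ such sets $I$. For small $c$ we obtain $\E_v[e^{N\Lambda/2};|v|^2\le B]\le e^{\zeta N/2}$. Including the determinant, Markov's inequality gives w.h.p.
\[
\sum_\sigma\rho(\sigma)\le e^{\zeta N},\qquad\sum_{\sigma\in\mathcal B}\rho(\sigma)\le e^{(\zeta-2g)N}\le e^{-gN}.
\]
This proves the lemma.\qed

\begin{thebibliography}{99}\small
\bibitem{AHS} D.~Ackley, G.~Hinton, T.~Sejnowski, A learning algorithm for Boltzmann machines, Cognitive Science 9 (1985) 147.
\bibitem{Smo} P.~Smolensky, Information processing in dynamical systems: foundations of harmony theory, in Parallel Distributed Processing, vol.~1, MIT Press (1986).
\bibitem{BBSC} A.~Barra, A.~Bernacchia, E.~Santucci, P.~Contucci, On the equivalence of Hopfield networks and Boltzmann machines, Neural Networks 34 (2012) 1.
\bibitem{DF} A.~Decelle, C.~Furtlehner, Restricted Boltzmann machine: recent advances and mean-field theory, Chinese Physics B 30 (2021) 040202.
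\bibitem{CCM} F.~Camilli, P.~Contucci, E.~Mingione, The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618.
\bibitem{ABC} A.~Ali, J.~Boursier, H.-B.~Chen, F.-H.~Ho, V.~Issa, J.-C.~Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.
\bibitem{FAACM} A.~Fachechi, E.~Agliari, M.~Aquaro, A.~Coolen, M.~Mulder, Fundamental operating regimes, hyper-parameter fine-tuning and glassiness: towards an interpretable replica-theory for trained restricted Boltzmann machines, arXiv:2406.09924.
\bibitem{TFCM} T.~Tulinski, J.~Fernandez-de-Cossio-Diaz, S.~Cocco, R.~Monasson, Replica theory of spherical Boltzmann machine ensembles, arXiv:2604.17936.
\bibitem{TCMF} T.~Tulinski, S.~Cocco, R.~Monasson, J.~Fernandez-de-Cossio-Diaz, Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models, arXiv:2605.09031.
\bibitem{BRO} L.~Bachschmid-Romano, M.~Opper, A statistical physics approach to learning curves for the inverse Ising problem, arXiv:1705.05403.
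\bibitem{Berg} J.~Berg, Statistical mechanics of the inverse Ising problem and the optimal objective function, arXiv:1611.04281.
\bibitem{Odl} A.~Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, J.~Combin.\ Theory A 47 (1988) 124.
\bibitem{Tropp} J.~Tropp, Simplicial faces of the set of correlation matrices, arXiv:1801.00749.
\bibitem{GS} D.~Gamarnik, M.~Sudan, Limits of local algorithms over sparse random graphs, Ann.\ Probab.\ 45 (2017) 2353.
\bibitem{GJW} D.~Gamarnik, A.~Jagannath, A.~Wein, Low-degree hardness of random optimization problems, FOCS (2020).
\bibitem{HS} B.~Huang, M.~Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.
\bibitem{APZ} B.~Aubin, W.~Perkins, L.~Zdeborov\'a, Storage capacity in symmetric binary perceptrons, J.~Phys.\ A 52 (2019) 294003.
\bibitem{GKPX} D.~Gamarnik, E.~K{\i}z{\i}lda\u{g}, W.~Perkins, C.~Xu, Algorithms and barriers in the symmetric binary perceptron model, FOCS (2022).
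\bibitem{EG} A.~El Alaoui, D.~Gamarnik, Hardness of sampling solutions from the symmetric binary perceptron, arXiv:2407.16627.
\bibitem{EMS} A.~El Alaoui, A.~Montanari, M.~Sellke, Shattering in pure spherical spin glasses, arXiv:2307.04659.
\bibitem{RV} A.~Risteski, T.-D.~Vuong, A computational phase transition for learning-to-sample from Ising models, arXiv:2605.24752.
\bibitem{BS} Z.~Bai, J.~Silverstein, Spectral Analysis of Large Dimensional Random Matrices, 2nd ed., Springer (2010).
\bibitem{Nes} Yu.~Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optim.\ Methods Softw.\ 9 (1998) 141.
\bibitem{KR} H.~Kappen, F.~Rodr\'iguez, Efficient learning in Boltzmann machines using linear response theory, Neural Computation 10 (1998) 1137.
\bibitem{Ver} R.~Vershynin, High-Dimensional Probability, Cambridge University Press (2018).
\bibitem{FKN} E.~Friedgut, G.~Kalai, A.~Naor, Boolean functions whose Fourier transform is concentrated on the first two levels, Adv.\ Appl.\ Math.\ 29 (2002) 427.
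\bibitem{Top} F.~Tops{\o}e, Bounds for entropy and divergence for distributions over a two-element set, J.~Inequal.\ Pure Appl.\ Math.\ 2 (2001), article 25.
\bibitem{CDG} N.~Cook, R.~Ducatez, A.~Guionnet, Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, arXiv:2302.14823.
\end{thebibliography}

\end{document}
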